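# Zero-sum stochastic linear-quadratic differential games with nonconvex cone constraints: the critical rank for the existence of a value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved that a homogeneous zero-sum stochastic linear-quadratic game with scalar state, non-Markovian regime switching and sufficiently large control weights has a value when the controls lie in closed convex cones. We determine how far convexity can be relaxed in that setting. Without further structure it cannot be relaxed: all such games have a value if and only if both cones are convex or one is $\{0\}$. The answer changes when there is no cross weight and each player's weight and noise covariance are multiples of a fixed positive definite matrix. For cones spanning their control spaces, a value is then guaranteed precisely when the rank of the cross-covariance is smaller than the codimensions of both medial axes. For the proof, we represent both players' values, for arbitrary closed cones, by indefinite stochastic Riccati equations. We prove uniqueness for these equations by a direct BSDE argument, which answers a question of Zhang and Xu. We also find the best bound on the gap between the two values for driftless systems without state-dependent noise or running state cost. The results are applied to portfolio games with correlation and cardinality constraints.

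## 1 Introduction

In a zero-sum differential game, a player who may react to the opponent's current action has an advantage. The game has a value when this advantage is worth nothing. In the framework of Elliott and Kalton [8] and Fleming and Souganidis [9], the standard sufficient condition is that the maximum and minimum in the Hamiltonian commute. Bayraktar and Yao [4] studied unbounded controls, and Buckdahn, Li and Quincampoix [6] obtained a value without this condition by using mixed strategies. For unconstrained linear-quadratic (LQ) games with deterministic coefficients, Yu [19] constructed optimal control-strategy pairs from a Riccati equation.

With random coefficients, the Riccati equation is a backward stochastic differential equation (BSDE), called a stochastic Riccati equation (SRE). Hu and Zhou [11] solved the cone-constrained control problem with scalar state, and Hu, Shi and Xu [10] added regime switching. Zhang and Xu [20] treated the corresponding game, and Tang, Li and Xiong [18] recently studied a version with jumps. Both papers on games assume convex cones, so that a classical minimax theorem applies. A single controller needs no such theorem, and natural constraints are often nonconvex. Examples include a limit on the number of stocks held and a positive cap on the correlation with a benchmark.

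We ask how much convexity the game of [20] needs. Throughout, the state is scalar, the system is homogeneous, and the coefficients are bounded. The control weights are large in the sense of Assumption 1 below, which follows from the assumptions of [20].

Our main result concerns games with no cross weight, in which the weight and the noise covariance of Player $k$ are random multiples of a fixed positive definite matrix $Q_k$. The players then interact in the Hamiltonian only through their cross-covariance, whose rank counts their common noise factors. The *medial axis* of Player $k$'s cone consists of the points having several nearest points in the cone, in the metric $Q_k$. Let $\nu$ be the smaller of the Hausdorff codimensions of the two medial axes, an empty axis having infinite codimension. Let $m_0$ be the smaller of the dimensions of the cones' spans. Theorem 4.7 states that

$$\text{all these games of rank at most } d \text{ have a value}\iff \min\{d,m_0\}<\nu .$$

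Thus a correlation cap on $m$ stocks tolerates $m-2$ common factors, whereas a cardinality constraint tolerates none. The counterexamples have constant coefficients and satisfy every assumption of [20] except convexity. If the matrices $Q_k$ may vary, the only pairs that always give a value are those with both cones convex or one cone equal to $\{0\}$ (Corollary 4.8). Theorem 4.9 gives the best bound on the gap between the two values in a driftless class.

To prove these statements, we must identify both values without convexity. This raises two difficulties.

The first is uniqueness for the SREs. Zhang and Xu deduced it from their verification theorem. They left open a direct BSDE proof, having found no transformation that makes the quadratic term monotone. We show that $\log\frac{\rho+P}{\rho-P}$ does so for a suitable $\rho$, as one sees by rescaling the two controls by different factors. Changing variables to obtain monotonicity is a known method; see Kobylanski [13] and the logarithmic transformation in [10, 11].

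The second is that best replies are discontinuous, so closed-loop equations need not be solvable. We sample the state on a grid, following Krasovskii and Subbotin [14], and use the fixed-point property of delayed strategies, as in [5].

The finite-dimensional argument also has antecedents. The link between unique best replies and minimax equalities was developed by Ricceri [17]. Convexity of low-dimensional images of nonconvex objects is familiar from Dines [7]. Our upper bound on the dimension of a medial axis is taken from [2, 3]. The matching lower bound, which we derive from the game, is closely related to the results of Albano and Cannarsa [1]. To our knowledge, the exact rank criterion is new even for static games.

Section 2 states the game. Section 3 solves the SREs and identifies the two values. Section 4 proves the rank criterion and the bound on the gap. Section 5 treats portfolio games, and Section 6 concludes.

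## 2 Problem Formulation

Fix $T>0$. Let $W$ be an $n$-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,l\}$ with generator $(q_{ij})$. Denote by $\{\mathcal F_t\}$ and $\{\mathcal F^W_t\}$ the augmented filtrations of $(W,\alpha)$ and $W$. The state and the objective functional are

$$dX=[AX+B^\top u]\,dt+[CX+Du]^\top dW,\qquad X(0)=x\in\mathbb R,\quad \alpha_0=i_0, \tag{2.1}$$

$$J(u_1,u_2)=\mathbb E\Big[\int_0^T\big(KX^2+u^\top Ru\big)dt+G(\alpha_T)X(T)^2\Big]. \tag{2.2}$$

Here $u_k$ takes values in $\mathbb R^{m_k}$, the matrix $R$ is symmetric, and

$$u=\begin{bmatrix}u_1\\u_2\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad D=[D_1,D_2],\quad R=\begin{bmatrix}R_{11}&R_{12}\\R_{12}^\top&R_{22}\end{bmatrix}.$$

The coefficients are evaluated at $(t,\alpha_t)$. In each regime they are bounded and $\mathcal F^W$-progressively measurable, and $G(i)$ is bounded and $\mathcal F^W_T$-measurable. Player 1 maximizes $J$ and Player 2 minimizes it.

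A *closed cone* is a nonempty closed set invariant under multiplication by nonnegative scalars. Fix closed cones $\Gamma_k\subset\mathbb R^{m_k}$, and put

$$m_0=\min_{k=1,2}\dim\operatorname{span}\Gamma_k .$$

Let $\mathcal U_k$ be the set of $\Gamma_k$-valued $\mathcal F$-progressive processes with $\|u_k\|^2=\mathbb E\int_0^T|u_k|^2dt<\infty$. Controls that agree $dt\otimes d\mathbb P$-a.e. are identified.

**Definition 2.1.** A map $\beta_1:\mathcal U_2\to\mathcal U_1$ is an *admissible strategy* if, whenever two controls agree up to a stopping time, their images agree up to that time. These maps form the set $\mathcal A_1$. The set $\mathcal A_2$ is defined symmetrically. The two players' values are

$$V_1(x,i_0)=\inf_{\beta_2\in\mathcal A_2}\sup_{u_1\in\mathcal U_1}J(u_1,\beta_2(u_1)),\qquad V_2(x,i_0)=\sup_{\beta_1\in\mathcal A_1}\inf_{u_2\in\mathcal U_2}J(\beta_1(u_2),u_2).$$

The game *has a value* if $V_1=V_2$ at every $(x,i_0)$.

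Write $b_k=B_k+D_k^\top C$, and choose positive constants such that

$$|K|\le\overline K,\quad |G|\le\overline G,\quad 2A+|C|^2\le c_1,\quad D_k^\top D_k\le\bar c_2I,\quad |b_k|^2\le c_3 .$$

The following assumption is in force throughout.

**Assumption 1.** There are $\epsilon,\bar\epsilon>0$ such that

$$R_{11}\le-(\epsilon+\bar\epsilon\bar c_2)I,\qquad R_{22}\ge(\epsilon+\bar\epsilon\bar c_2)I, \tag{2.3}$$

and $\Theta(0)\le\bar\epsilon$, where

$$\Theta(t)=\overline Ge^{c_1(T-t)}+\Big(\overline K+\frac{2c_3\bar\epsilon^2}{\epsilon}\Big)\frac{e^{c_1(T-t)}-1}{c_1}.$$

**Remark 2.2.** In [20], the constant $c_1$ bounds $2A+|C|^2+\max_{i,j}q_{ij}$, and

$$\bar\epsilon=2\big(\overline K\kappa+\overline Ge^{c_1lT}\big),\qquad \epsilon=4c_3\kappa\bar\epsilon,\qquad\text{where }\kappa=\frac{e^{c_1lT}-1}{c_1l}.$$

Assumptions 1–3 of [20] require (2.3) with these constants, uniform positive definiteness of $D_k^\top D_k$, and $\epsilon>2\bar c_2$. They imply our assumption, because using $c_1l$ in place of $c_1$ gives $\Theta(0)=\bar\epsilon$.

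Below, $c$ denotes a constant that may change from line to line.

## 3 Solution to the LQ game (2.1)–(2.2)

For $|P|\le\bar\epsilon$, $\Lambda\in\mathbb R^n$ and a sign $s=\pm1$, set

$$\widehat R=R+PD^\top D,\qquad \widehat C_k=Pb_k+D_k^\top\Lambda,\qquad \mathcal H_s(v_1,v_2)=v^\top\widehat Rv+2s\,\widehat C^\top v .$$

The lower and upper Hamiltonians are

$$\underline H_s=\max_{v_1\in\Gamma_1}\min_{v_2\in\Gamma_2}\mathcal H_s,\qquad \overline H_s=\min_{v_2\in\Gamma_2}\max_{v_1\in\Gamma_1}\mathcal H_s .$$

We also need truncated versions. Put

$$\rho=\bar\epsilon+\frac{\epsilon}{4\bar c_2},\qquad w(P)=\rho^2-P^2 .$$

For $N\in[2/\epsilon,\infty]$, define $\underline H^N_s$ and $\overline H^N_s$ by replacing $\mathcal H_s$ with $\mathcal H_s^N=\mathcal H_s+|v_1|^2/N$ and imposing $|v_2|\le N(\rho-P)$. The case $N=\infty$ gives the original Hamiltonians.

For any of these Hamiltonians $H$, consider the SRE

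$$\begin{cases}dP(t,i)=-\Big[K+(2A+|C|^2)P+2C^\top\Lambda+H(t,i,P,\Lambda)+\sum_jq_{ij}P(t,j)\Big]dt+\Lambda(t,i)^\top dW,\\ P(T,i)=G(i),\qquad |P(\cdot,i)|\le\bar\epsilon,\qquad i\in\mathcal M.\end{cases} \tag{3.1}$$

Solutions are $\mathcal F^W$-adapted, with $P$ continuous and $\Lambda$ square integrable. For convex cones and $N=\infty$, these are the SREs of [20], including the unconstrained one.

### 3.1 Solvability of the SREs

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t^W]$. We call a process $\ell$ BMO if $\mathbb E_t\int_t^T|\ell|^2d\tau$ is uniformly bounded. We use three standard facts.

- **(F1)** A scalar BSDE with bounded terminal value, whose generator is continuous in $(y,z)$ and bounded in absolute value by $c(1+|y|+|z|^2)$, has a solution with $Y$ bounded and $Z$ square integrable [13].
- **(F2)** If a bounded Itô process has diffusion coefficient $\Lambda$ and drift bounded in absolute value by $c(1+|\Lambda|^2)$, then $\Lambda$ is BMO, with a bound depending only on these bounds and $T$. This follows from Itô's formula for a sufficiently steep exponential of the process.
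- **(F3)** If $\ell$ is BMO, then $\int_0^T|\ell|^2dt$ has all moments, and the stochastic exponential of $\int\ell^\top dW$ defines an equivalent probability $\mathbb Q$. Moreover, $\mathbb E_t^{\mathbb Q}|\xi|\le c(\mathbb E_t|\xi|^p)^{1/p}$, where $p>1$ and $c$ depend only on the BMO bound [12, Chapters 2–3].

**Lemma 3.1.** *Let $H^N$ be $\underline H_s^N$ or $\overline H_s^N$. The following hold for $|P|\le\bar\epsilon$, with $c$ independent of $N$.*

*(a) The extrema are attained at points of norm at most $c(1+|\Lambda|)$. The function $H^N$ is continuous in $(P,\Lambda)$, converges pointwise to $H^\infty$, and satisfies*

$$|H^N(P,0)|\le\frac{2c_3\bar\epsilon^2}{\epsilon},\qquad |H^N(P,\Lambda)-H^N(P,\Lambda')|\le c(1+|\Lambda|+|\Lambda'|)|\Lambda-\Lambda'|.$$

*(b) For every $Z\in\mathbb R^n$, the function*

$$P\longmapsto\frac{H^N(P,w(P)Z)}{w(P)}-P|Z|^2-cP$$

*is nonincreasing.*

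*Proof.* The first diagonal block of $\mathcal H_s^N$ is at most $-\frac\epsilon2I$, and the second is at least $\epsilon I$. Each player may choose $0$, so

$$-\frac{|\widehat C_2|^2}{\epsilon}\le\min_{v_2}\mathcal H_s^N(0,v_2)\le H^N\le\max_{v_1}\mathcal H_s^N(v_1,0)\le\frac{2|\widehat C_1|^2}{\epsilon}.$$

Comparison with the reply $0$ shows that the outer variable may be restricted to a ball of radius $c|\widehat C|$. It also shows that a best reply to an outer choice $v_k$ has norm at most $c(|v_k|+|\widehat C|)$. Both optimizations therefore take place in balls of radius $c(1+|\Lambda|)$. This gives attainment, convergence in $N$, and the two estimates.

Now substitute

$$v_1=(\rho+P)\xi_1,\qquad v_2=(\rho-P)\xi_2 .$$

The constraints become $\xi_k\in\Gamma_k$ and $|\xi_2|\le N$. They no longer involve $P$, which gives continuity. Put $\eta_k=D_k\xi_k$ and

$$M_1=-R_{11}-\tfrac1NI-\rho D_1^\top D_1,\qquad M_2=R_{22}-\rho D_2^\top D_2 .$$

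Both matrices are at least $\frac\epsilon4I$. For $\Lambda=wZ$, expansion gives

$$\begin{aligned}\frac{\mathcal H_s^N}{w}-P|Z|^2={}&-\frac{\rho+P}{\rho-P}\,\xi_1^\top M_1\xi_1+\frac{\rho-P}{\rho+P}\,\xi_2^\top M_2\xi_2-P|sZ-\eta_1+\eta_2|^2\\&+\frac{2sP}{\rho-P}\,b_1^\top\xi_1+\frac{2sP}{\rho+P}\,b_2^\top\xi_2\\&+2\xi_1^\top R_{12}\xi_2+\rho\big(|\eta_2|^2-|\eta_1|^2+2sZ^\top(\eta_1+\eta_2)\big).\end{aligned}$$

The derivative of this expression in $P$ is

$$-\frac{2\rho\,(\xi_1^\top M_1\xi_1-sb_1^\top\xi_1)}{(\rho-P)^2}-\frac{2\rho\,(\xi_2^\top M_2\xi_2-sb_2^\top\xi_2)}{(\rho+P)^2}-|sZ-\eta_1+\eta_2|^2 .$$

It is bounded above uniformly in $(\xi,Z,N)$. Maxima and minima over fixed sets preserve monotonicity, so (b) follows. ∎

For a fixed regime $i$ and Hamiltonian $H$, write

$$f(P,\Lambda)=K+(2A+|C|^2+q_{ii})P+2C^\top\Lambda+H(P,\Lambda).$$

**Lemma 3.2.** *Let $(P,\Lambda)$ and $(P',\Lambda')$ solve scalar BSDEs with the same terminal value and with generators $f+\zeta$ and $f+\zeta'$. Suppose that $|P|,|P'|\le\bar\epsilon$, and that the processes $\zeta,\zeta'$ satisfy $|\zeta|\le c_0$ and $|\zeta'|\le c_0(1+|\Lambda'|^2)$. Then*

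$$|P(t)-P'(t)|^p\le c\,\mathbb E_t\Big[\Big(\int_t^T|\zeta-\zeta'|\,d\tau\Big)^p\Big],$$

*where $p>1$ and $c$ depend only on $c_0$ and the data of the game.*

*Proof.* By (F2), $\Lambda$ and $\Lambda'$ are BMO. Set

$$Y=\frac1{2\rho}\log\frac{\rho+P}{\rho-P},\qquad Z=\frac{\Lambda}{w(P)},$$

and define $(Y',Z')$ likewise. Then $|Y-Y'|$ is comparable to $|P-P'|$. By Itô's formula, the generators of $Y$ and $Y'$ are $F(P,Z)$ and $F(P',Z')+(\zeta'-\zeta)/w(P')$, where

$$F(P,Z)=\frac{f(P,w(P)Z)+\zeta}{w(P)}-P|Z|^2 .$$

Lemma 3.1 gives

$$\operatorname{sgn}(Y-Y')\,[F(P,Z)-F(P',Z)]\le c|Y-Y'|,\qquad F(P',Z)-F(P',Z')=\ell^\top(Z-Z'),$$

with $|\ell|\le c(1+|Z|+|Z'|)$. Let $\mathbb Q$ be the measure associated with $\ell$ in (F3). By Tanaka's formula,

$$e^{ct}|Y(t)-Y'(t)|+\int_0^te^{c\tau}\frac{|\zeta-\zeta'|}{w(P')}\,d\tau$$

is a local $\mathbb Q$-submartingale. Since $Y-Y'$ is bounded and vanishes at $T$, localization yields

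$$|Y(t)-Y'(t)|\le c\,\mathbb E_t^{\mathbb Q}\int_t^T|\zeta-\zeta'|\,d\tau .$$

Now apply (F3). ∎

**Theorem 3.3 (Solvability of (3.1)).** *For $H=\underline H_s^N$ or $H=\overline H_s^N$, equation (3.1) has a unique solution $(P^N,\Lambda^N)$. Moreover, $|P^N|\le\Theta$, the process $\Lambda^N$ is BMO, and $P^N(0,i)\to P^\infty(0,i)$ as $N\to\infty$.*

*Proof.* Let $\mathcal B$ be the set of continuous $\mathcal F^W$-adapted processes $(\widetilde P(\cdot,j))_{j\in\mathcal M}$ with $|\widetilde P(t,j)|\le\Theta(t)$. Given such a process and a regime $i$, put $\zeta=\sum_{j\ne i}q_{ij}\widetilde P(\cdot,j)$. Use (F1) to solve the BSDE with terminal value $G(i)$ and generator $f+\zeta$, projecting the argument $P$ of $H$ onto $[-\bar\epsilon,\bar\epsilon]$.

By Lemma 3.1(a) and (F2), the generator along this solution is

$$(2A+|C|^2+q_{ii})P+\ell^\top\Lambda+\zeta_0,$$

where $\ell$ is BMO and $|\zeta_0|\le\overline K+2c_3\bar\epsilon^2/\epsilon-q_{ii}\Theta$. A change of measure gives

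$$|P(t)|\le\overline Ge^{(c_1+q_{ii})(T-t)}+\int_t^Te^{(c_1+q_{ii})(\tau-t)}\Big(\overline K+\frac{2c_3\bar\epsilon^2}{\epsilon}-q_{ii}\Theta(\tau)\Big)d\tau=\Theta(t).$$

Hence the projection is inactive. By Lemma 3.2, the scalar solution is unique. The same lemma shows that the resulting map $\mathcal B\to\mathcal B$ is a contraction for the complete metric induced by $\sup_{t,j}e^{\lambda t}\|\widetilde P(t,j)\|_\infty$, when $\lambda$ is large. Its fixed point solves (3.1).

Next, let $(P',\Lambda')$ be any solution for $H^{N'}$, where $N'\in\{N,\infty\}$. Put

$$e_i=(H^{N'}-H^N)(\cdot,i,P'(\cdot,i),\Lambda'(\cdot,i)).$$

Apply Lemma 3.2 in each regime, with

$$\zeta=\sum_{j\ne i}q_{ij}P^N(\cdot,j),\qquad \zeta'=\sum_{j\ne i}q_{ij}P'(\cdot,j)+e_i .$$

Taking expectations, summing over $i$ and using Gronwall's inequality, we get

$$\sup_t\sum_i\mathbb E|P^N(t,i)-P'(t,i)|^p\le c\sum_i\mathbb E\Big[\Big(\int_0^T|e_i|\,dt\Big)^p\Big].$$

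If $N'=N$, then $P'=P^N$, and therefore $\Lambda'=\Lambda^N$. If $N'=\infty$, then $e_i\to0$ pointwise and $|e_i|\le c(1+|\Lambda'(\cdot,i)|^2)$. Dominated convergence and (F3) finish the proof. ∎

The uniqueness proof uses neither controls nor strategies, so it is the direct BSDE proof asked for in [20].

### 3.2 The two players' values

Let $\underline P_s$ and $\overline P_s$ be the first components of the solutions for $\underline H_s$ and $\overline H_s$.

**Theorem 3.4.** *For arbitrary closed cones, $V_1\le V_2$ and*

$$\begin{aligned}V_1(x,i_0)&=\underline P_+(0,i_0)(x^+)^2+\underline P_-(0,i_0)(x^-)^2,\\ V_2(x,i_0)&=\overline P_+(0,i_0)(x^+)^2+\overline P_-(0,i_0)(x^-)^2 .\end{aligned}$$

*Proof.* Exchanging the players and replacing $J$ by $-J$ turns $(V_1,V_2)$ into $(-V_2,-V_1)$, and $(\underline P_s,\overline P_s)$ into $(-\overline P_s,-\underline P_s)$. For the two formulas, it therefore suffices to prove "$\le$".

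Fix $N<\infty$. Let $(P_s,\Lambda_s)$ solve (3.1), either with $H_s=\underline H_s^N$ for both signs (the *lower case*) or with $H_s=\overline H_s^N$ for both signs (the *upper case*).

**Step 1. An identity for $J$.** Let $s(y)=1$ for $y>0$ and $s(y)=-1$ otherwise. Define

$$U(t,y)=P_{s(y)}(t,\alpha_t)y^2,\qquad \phi(y,u_1,u_2)=u^\top\widehat Ru+2y\widehat C^\top u+\frac{|u_1|^2}{N}-y^2H_{s(y)},$$

where $\widehat R$, $\widehat C$ and $H_{s(y)}$ are evaluated at $(P_{s(y)},\Lambda_{s(y)})(t,\alpha_t)$.

Put $L(t)=1+\sum_{s,i}|\Lambda_s(t,i)|$. Since $\alpha$ is independent of $W$, we have $\mathbb E[\int_t^TL^2d\tau\mid\mathcal F_t]\le c$. Integration by parts then gives, for any admissible controls,

$$\mathbb E\int_0^TL(t)^2\sup_{\tau\le t}X(\tau)^2\,dt\le c\,\mathbb E\sup_{t\le T}X(t)^2<\infty. \tag{3.2}$$

By the Itô–Tanaka formula, the process

$$U(t,X(t))+\int_0^t\Big(KX^2+u^\top Ru+\frac{|u_1|^2}{N}-\phi(X,u_1,u_2)\Big)d\tau \tag{3.3}$$

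is a local martingale. Its supremum is integrable by (3.2). Hence

$$J(u_1,u_2)+\frac{\|u_1\|^2}{N}=U(0,x)+\mathbb E\int_0^T\phi(X,u_1,u_2)\,dt. \tag{3.4}$$

**Step 2. A reply based on an inexact state.** In the lower case, let $\psi(y,u_1)$ minimize $\phi(y,u_1,\cdot)$ over

$$\{u_2\in\Gamma_2:\ |u_2|\le N(\rho-P_{s(y)})|y|\}.$$

In the upper case, let $\psi(y,u_1)=|y|\theta_{s(y)}$, where $\theta_s$ is an outer minimizer for $\overline H_s^N$. The measurable maximum theorem provides choices that are progressive in $(t,\omega)$ and jointly measurable.

For $y\ne0$ we have $\phi(y,|y|v_1,|y|v_2)=y^2(\mathcal H^N_{s(y)}(v_1,v_2)-H_{s(y)})$. Also, $\phi(0,u_1,0)\le0$. Thus, in both cases,

$$|\psi(y,u_1)|\le2\rho N|y|,\qquad \phi(y,u_1,\psi(y,u_1))\le0\qquad(u_1\in\Gamma_1).$$

We claim that

$$\phi(y,u_1,\psi(y',u_1))\le c_N\Delta,\qquad \Delta=|y-y'|\big(|u_1|+L(|y|+|y'|)\big). \tag{3.5}$$

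Suppress $u_1$, and write

$$\chi(y,u_2)=\phi(y,u_1,u_2)-\phi(y,u_1,0)=u_2^\top\widehat R_{22}u_2+2u_1^\top\widehat R_{12}u_2+2y\widehat C_2^\top u_2 .$$

It suffices to show that $\chi(y,\psi(y'))\le\chi(y,\psi(y))+c_N\Delta$. In the upper case this holds because $\psi$ is $2\rho N$-Lipschitz in $y$. In the lower case with $yy'\le0$, we have $|y|+|y'|=|y-y'|$, so both values of $\chi$ are bounded in absolute value by $c_N\Delta$. In the lower case with $yy'>0$, the control $(y'/y)\psi(y)$ is feasible at $y'$ and lies within $2\rho N|y-y'|$ of $\psi(y)$. Therefore

$$\chi(y,\psi(y'))\le\chi(y',\psi(y'))+c_N\Delta\le\chi\big(y',\tfrac{y'}y\psi(y)\big)+c_N\Delta\le\chi(y,\psi(y))+2c_N\Delta .$$

This proves (3.5).

**Step 3. Sampling.** Let $t_j=jh$, where $T/h$ is an integer. Given $u_1\in\mathcal U_1$, define recursively

$$X'(t)=X(t_j),\qquad u_2(t)=\psi(X'(t),u_1(t)),\qquad t\in[t_j,t_{j+1}).$$

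This defines a strategy $\beta^h\in\mathcal A_2$. Since $|u_2|\le2\rho N|X'|$, the standard SDE estimates give, uniformly in $h$,

$$\mathbb E\sup_tX(t)^2\le c_N(x^2+\|u_1\|^2),\qquad \|X-X'\|^2\le c_Nh(x^2+\|u_1\|^2).$$

By (3.2), (3.5) and the Cauchy–Schwarz inequality, the last term of (3.4) is at most $c_N\sqrt h\,(x^2+\|u_1\|^2)$. Choose $h$ with $c_N\sqrt h\le1/N$. Then

$$J(u_1,\beta^h(u_1))\le U(0,x)+x^2/N\qquad\text{for all }u_1\in\mathcal U_1. \tag{3.6}$$

In the lower case, letting $N\to\infty$ and using Theorem 3.3 gives the required bound on $V_1$.

In the upper case, $\beta^h(u_1)$ on $[0,t_{j+1}]$ depends only on $u_1$ on $[0,t_j]$. Given $\beta_1\in\mathcal A_1$, set $u^{(0)}=0$ and $u^{(j+1)}=\beta^h(\beta_1(u^{(j)}))$. By induction, $u^{(j+1)}=u^{(j)}$ on $[0,t_j]$. Thus $u_2=u^{(T/h)}$ satisfies $u_2=\beta^h(\beta_1(u_2))$, and (3.6) gives

$$J(\beta_1(u_2),u_2)\le U(0,x)+x^2/N .$$

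As $\beta_1$ is arbitrary, letting $N\to\infty$ gives the required bound on $V_2$. Finally, (3.6) in the upper case also bounds $V_1$, so $V_1\le V_2$. ∎

## 4 Existence and nonexistence of a value

### 4.1 A minimax theorem for nonconvex cones

For a closed cone $\Gamma\subset\mathbb R^m$, let $\Pi(z)$ be the set of points of $\Gamma$ nearest to $z$. The medial axis $\Sigma$ is the set of $z$ for which $\Pi(z)$ has more than one point. By the Bunt–Motzkin theorem [15], $\Sigma$ is empty if and only if $\Gamma$ is convex. Minimizing along the ray through a nearest point gives

$$|v|^2=z^\top v=|z|^2-\operatorname{dist}(z,\Gamma)^2,\qquad v\in\Pi(z). \tag{4.1}$$

**Definition 4.1.** The *index* of $\Gamma$ is

$$\nu(\Gamma)=\min_{z\in\Sigma}\dim\operatorname{conv}\Pi(z),$$

with $\nu(\Gamma)=\infty$ if $\Gamma$ is convex. For a positive definite matrix $Q$, put $\nu(\Gamma;Q)=\nu(Q^{1/2}\Gamma)$.

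Lemma 4.4 will show that the index is the codimension of $\Sigma$. Consider on $\Gamma_1\times\Gamma_2$ the static game

$$\mathcal J(v_1,v_2)=-|v_1-a_1|^2+2v_1^\top Sv_2+|v_2-a_2|^2, \tag{4.2}$$

in which $v_1$ maximizes. Write $\Pi_k$ and $\Sigma_k$ for the objects attached to $\Gamma_k$. The saddle points are the solutions of

$$v_1\in\Pi_1(a_1+Sv_2),\qquad v_2\in\Pi_2(a_2-S^\top v_1). \tag{4.3}$$

**Lemma 4.2.** *If $\Sigma_1+\operatorname{ran}S$ and $\Sigma_2+\operatorname{ran}S^\top$ have empty interior, then (4.2) has a saddle point for every $a=(a_1,a_2)$.*

*Proof.* First let $a_1$ and $a_2$ lie outside these two sets. The right-hand sides of (4.3) then define a single-valued map $\Phi$ on $\mathbb R^{m_1+m_2}$. It is locally bounded and has closed graph, so it is continuous. If $v=\lambda\Phi(v)$ with $0\le\lambda\le1$, then (4.1) gives

$$|v|^2=\lambda v_1^\top(a_1+Sv_2)+\lambda v_2^\top(a_2-S^\top v_1)=\lambda a^\top v .$$

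Hence $|v|\le|a|$. By Schaefer's theorem, $\Phi$ has a fixed point, and this point obeys the same bound. For general $a$, approximate and pass to a convergent subsequence of saddle points. ∎

**Lemma 4.3.** *Let $z\in\mathbb R^{m_1}$, $\bar v\in\operatorname{conv}\Pi_1(z)$ and $y\in\Gamma_2$. Set $a_1=z-Sy$ and $a_2=y+S^\top\bar v$. If (4.2) has a saddle point, then there is $v_1\in\Pi_1(z)$ such that*

$$y\in\Pi_2\big(y+S^\top(\bar v-v_1)\big).$$

*Proof.* The function $\mathcal J(\cdot,y)$ attains its maximum $M$ exactly on $\Pi_1(z)$. Write $\bar v=\sum_j\lambda_jv^j$ as a convex combination of points of that set. Expanding in $v_2$ gives

$$\sum_j\lambda_j\mathcal J(v^j,v_2)=M+|v_2-y|^2 .$$

A saddle point $(v_1,v_2)$ therefore satisfies

$$M+|v_2-y|^2\le\mathcal J(v_1,v_2)\le\mathcal J(v_1,y)\le M .$$

Thus $v_2=y$, and (4.3) gives the assertion. ∎

Apply both lemmas with $\Gamma_1=\Gamma$ and with $\Gamma_2$ the whole space. This yields

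$$\Sigma+\operatorname{ran}S\text{ has empty interior}\ \Longrightarrow\ S^\top\Pi(z)\text{ is convex for every }z. \tag{4.4}$$

**Lemma 4.4.** *Let $\Gamma\subset\mathbb R^m$ be a nonconvex closed cone of index $\nu$.*

*(a) If $\operatorname{rank}S<\nu$, then $\Sigma+\operatorname{ran}S$ has empty interior.*

*(b) The Hausdorff dimension of $\Sigma$ is $m-\nu$.*

*(c) Some set $\Pi(z)$ contains a nonempty relatively open part of a $(\nu-1)$-dimensional sphere whose affine hull misses the origin.*

*(d) There are positive definite matrices $Q$, arbitrarily close to $I$, with $\nu(\Gamma;Q)=1$.*

*Proof.* For a finite convex function $\varphi$ on $\mathbb R^m$, the set $\{z:\dim\partial\varphi(z)\ge j\}$ has Hausdorff dimension at most $m-j$ [2, 3]. Take

$$\varphi(z)=\max_{v\in\Gamma}\big(z^\top v-\tfrac12|v|^2\big).$$

Since $\Pi(z)\subset\partial\varphi(z)$, we get $\dim_H\Sigma\le m-\nu$. If $\operatorname{rank}S<\nu$, the projection of $\Sigma$ onto $(\operatorname{ran}S)^\perp$ therefore has empty interior in that subspace. This proves (a).

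Fix $z$ such that the affine hull $\mathcal L$ of $\Pi(z)$ has dimension $\nu$, and let $E$ be its direction space. The set $\Pi(z)$ lies on a sphere $\mathcal O$ in $\mathcal L$ and has at least two points, so it is not convex. Its orthogonal projection onto $E$ is a translate of it. By (4.4), $\Sigma+E$ has nonempty interior. Hence the projection of $\Sigma$ onto $E^\perp$ has nonempty interior in $E^\perp$, which proves (b).

For (c), take $o$ in the relative interior of $\operatorname{conv}\Pi(z)$. Given $e\in E\setminus\{0\}$, let $S$ be the orthogonal projection onto $E\cap e^\perp$. It has rank $\nu-1$, so (a) and (4.4) give $So\in S\Pi(z)$. In other words, every chord of $\mathcal O$ through $o$ has an endpoint in $\Pi(z)$. Exchanging the endpoints of these chords is a homeomorphism of $\mathcal O$, and it maps the open set $\mathcal O\setminus\Pi(z)$ into $\Pi(z)$. Whether or not that open set is empty, $\Pi(z)$ has nonempty interior in $\mathcal O$. By (4.1), $z^\top v$ is a positive constant on $\mathcal L$, so $0\notin\mathcal L$.

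For (d), let $\mathcal L'$ be the line through two points of $\Pi(z)$, and let $\eta>0$. These two points are the only minimizers on $\Gamma$ of

$$|v-z|^2+\eta\operatorname{dist}(v,\mathcal L')^2 .$$

Up to a constant, this function has the form $(v-z')^\top Q(v-z')$, and $Q\to I$ as $\eta\to0$. ∎

**Theorem 4.5 (Minimax theorem).** *Let $\nu=\min\{\nu(\Gamma_1),\nu(\Gamma_2)\}$.*

*(a) If $\min\{\operatorname{rank}S,m_0\}<\nu$, then (4.2) has a saddle point for every $a$.*

*(b) If $\nu\le m_0$, there are $\nu$-dimensional subspaces $E_k\subset\mathbb R^{m_k}$ with the following property. Whenever the form $v_1^\top Sv_2$ is nondegenerate on $E_1\times E_2$, there is an $a$ for which (4.2) has no saddle point.*

*Proof.* (a) Multiply $S$ on the left and right by the orthogonal projections onto the spans of $\Gamma_1$ and $\Gamma_2$. This leaves the game unchanged and makes the rank less than $\nu$. Now apply Lemmas 4.4(a) and 4.2.

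(b) By symmetry, assume $\nu=\nu(\Gamma_1)$. Choose $z$ with $\dim\operatorname{conv}\Pi_1(z)=\nu$, and let $E_1$ be the direction space of this set.

We next find $y\in\Gamma_2$ and a $\nu$-dimensional subspace $E_2$ such that

$$y\in\Pi_2(y+e)\ \Longrightarrow\ e\perp E_2. \tag{4.5}$$

The left-hand side forces $e$ to be orthogonal to the tangent at $y$ of every smooth curve in $\Gamma_2$ passing through $y$. It is therefore enough that these tangents span at least $\nu$ dimensions.

If $\Gamma_2$ is convex, take $y$ in its relative interior and use $m_0\ge\nu$. Otherwise, take $y$ in the open part of the sphere given by Lemma 4.4(c). The tangents to that sphere, together with the direction of the ray through $y$, span $\nu(\Gamma_2)\ge\nu$ dimensions.

Let $\bar v$ be the midpoint of two distinct points of $\Pi_1(z)$, so that $\bar v\notin\Pi_1(z)$. Choose $a$ as in Lemma 4.3. If a saddle point existed, that lemma and (4.5) would give $v_1\in\Pi_1(z)$ with $S^\top(\bar v-v_1)\perp E_2$. Since $\bar v-v_1\in E_1$, nondegeneracy forces $\bar v=v_1$, a contradiction. ∎

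### 4.2 The critical rank

**Theorem 4.6.** *Suppose that, for a.e. $(t,\omega)$, every regime and every $|P|\le\bar\epsilon$,*

$$\min\{\operatorname{rank}\widehat R_{12},m_0\}<\min\{\nu(\Gamma_1;-\widehat R_{11}),\ \nu(\Gamma_2;\widehat R_{22})\}. \tag{4.6}$$

*Then the game has a value $V$. Moreover, there are progressive processes $\theta_{k,\pm}$ such that the feedback laws $u_k=\theta_{k,+}X^++\theta_{k,-}X^-$ define strategies $\beta_k^*\in\mathcal A_k$ with*

$$J(u_1,\beta_2^*(u_1))\le V(x,i_0)\le J(\beta_1^*(u_2),u_2)\qquad\text{for all }u_1\in\mathcal U_1,\ u_2\in\mathcal U_2 .$$

*Proof.* In the variables $(-\widehat R_{11})^{1/2}v_1$ and $\widehat R_{22}^{1/2}v_2$, the function $\mathcal H_s$ has the form (4.2) up to a constant. Theorem 4.5(a) gives $\underline H_s=\overline H_s$. Theorems 3.3 and 3.4 then give $V_1=V_2$.

By symmetry, it remains to construct $\beta_2^*$. We use the notation of the proof of Theorem 3.4 with $N=\infty$. Let $\theta_{2,s}$ be a progressive outer minimizer for $\overline H_s$ along the solution, so that $|\theta_{2,s}|\le cL$.

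Given $u_1$, the feedback enters (2.1) through the Lipschitz functions $X^\pm$, integrated against the continuous semimartingales $\int\theta_{2,\pm}^\top(B_2\,dt+D_2^\top dW)$. The closed-loop equation therefore has a unique solution [16, Chapter V], which depends nonanticipatively on $u_1$. Along it, $\phi\le0$.

We check that $u_2$ is square integrable. The drift of $-\Theta X^2$, plus the running cost, equals

$$\big(K-\Theta'-(2A+|C|^2)\Theta\big)X^2+u^\top(R-\Theta D^\top D)u-2\Theta X(b_1^\top u_1+b_2^\top u_2).$$

The coefficient of $X^2$ is at least $2c_3\bar\epsilon^2/\epsilon$. By Young's inequality, the whole expression is at least $\frac\epsilon6|u_2|^2-c|u_1|^2$. Since $U(t,y)\ge-\Theta(t)y^2$, stopping (3.3) along a localizing sequence $T_j$ gives

$$-\Theta(0)x^2+\mathbb E\int_0^{T_j}\Big(\frac\epsilon6|u_2|^2-c|u_1|^2\Big)dt\le U(0,x).$$

Hence $u_2\in\mathcal U_2$, and (3.4) gives $J\le U(0,x)=V(x,i_0)$. ∎

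For convex cones the right-hand side of (4.6) is infinite, and we recover the value found in [20].

Now fix positive definite matrices $Q_1,Q_2$ and an integer $d\ge0$. Let $\mathcal G_d$ be the class of games, in any Brownian dimension, that satisfy Assumption 1 and

$$R_{12}=0,\qquad R_{kk},\ D_k^\top D_k\in\mathbb RQ_k,\qquad \operatorname{rank}(D_1^\top D_2)\le d .$$

The scalar multiples may depend on $(t,\omega,i)$.

**Theorem 4.7 (Critical rank).** *Let $\nu=\min_k\nu(\Gamma_k;Q_k)$. Every game in $\mathcal G_d$ has a value if and only if $\min\{d,m_0\}<\nu$.*

*If this inequality fails, take any horizon, any Markov chain, any $n\ge m_1+m_2$ and any $g\ne0$. Then there is a game in $\mathcal G_d$ with constant coefficients, $A=K=0$, $C=0$ and $G=g$, which satisfies Assumptions 1–3 of [20] and has $V_1(1,i_0)<V_2(1,i_0)$.*

*Proof.* In $\mathcal G_d$, the matrices $-\widehat R_{11}$ and $\widehat R_{22}$ are positive multiples of $Q_1$ and $Q_2$, and $\widehat R_{12}=PD_1^\top D_2$. Sufficiency therefore follows from Theorem 4.6.

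Suppose $\nu\le\min\{d,m_0\}$. Apply Theorem 4.5(b) to the cones $Q_k^{1/2}\Gamma_k$. Choose $S_0$ of rank $\nu$ and operator norm less than $1$ that is nondegenerate on $E_1\times E_2$. The block matrix with diagonal blocks $Q_1,Q_2$ and upper right block $Q_1^{1/2}S_0Q_2^{1/2}$ is positive definite. It therefore equals $D^\top D$ for a constant matrix $D$ with $n$ rows.

Set $R_{11}=-rQ_1$, $R_{22}=rQ_2$ and $R_{12}=0$. In Remark 2.2, take

$$c_1=1+\max_{i,j}q_{ij},\qquad \overline K=1,\qquad \overline G=|g|,\qquad \bar c_2=\max_k\|Q_k\| .$$

Choose $c_3$ so large that $\epsilon>2\bar c_2$, and then $r$ so large that (2.3) holds. The assumptions of [20] now hold for all sufficiently small $B$, and $|g|<\bar\epsilon<r$.

At $(P,\Lambda)=(g,0)$ we have

$$\mathcal H_+=-(r-g)v_1^\top Q_1v_1+(r+g)v_2^\top Q_2v_2+2g\,v_1^\top D_1^\top D_2v_2+2gB^\top v .$$

After rescaling, this is (4.2) on the cones $Q_k^{1/2}\Gamma_k$, up to a constant. Here $S=gS_0/\sqrt{r^2-g^2}$, and $a$ ranges over all vectors as $B$ does. So there is a vector $B^0$ for which no saddle point exists.

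Let $\underline h(P)$ and $\overline h(P)$ be $\underline H_+(P,0)$ and $\overline H_+(P,0)$ for $B=B^0$. The outer extrema are attained, so equality at $P=g$ would produce a saddle point. Hence $\underline h(g)<\overline h(g)$.

Finally, take $B=\lambda B^0$ with $\lambda>0$ small. By homogeneity of the cones, the Hamiltonians at $\Lambda=0$ become $\lambda^2\underline h$ and $\lambda^2\overline h$. For $h=\underline h$ or $\overline h$, the equation

$$-\dot P=\lambda^2h(P),\qquad P(T)=g,$$

has a solution that stays within $O(\lambda^2)$ of $g$. With $\Lambda=0$, this solution satisfies (3.1) in every regime. Theorems 3.3 and 3.4 give

$$V_2(1,i_0)-V_1(1,i_0)=\lambda^2T\big(\overline h(g)-\underline h(g)\big)+o(\lambda^2),$$

which is positive for small $\lambda$. ∎

Apart from its rank and norm, $S_0$ only has to make one determinant nonzero. Thus, at the critical rank, a generic cross-covariance gives a counterexample for some drift $B$.

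**Corollary 4.8.** *For given closed cones, every game satisfying Assumptions 1–3 of [20] has a value if and only if both cones are convex or one of them is $\{0\}$. In all other cases, there is a counterexample with constant coefficients, $R_{12}=0$ and $\operatorname{rank}(D_1^\top D_2)=1$.*

*Proof.* If both cones are convex or $m_0=0$, then (4.6) holds. Otherwise $m_0\ge1$, and Lemma 4.4(d) provides $Q_1,Q_2$ with $\nu=1$. Apply Theorem 4.7 with $d=1$. ∎

### 4.3 The size of the gap

In this subsection, $R_{12}$ is an arbitrary bounded process, as in [20].

**Theorem 4.9.** *Let $r>g>0$. Suppose that $A,B,C,K$ vanish and that*

$$|G|\le g,\qquad D_k^\top D_k\le I,\qquad R_{11}\le-rI,\qquad R_{22}\ge rI .$$

*Then, for arbitrary closed cones,*

$$0\le V_2(x,i_0)-V_1(x,i_0)\le\frac{2g^2}{r}\,x^2 .$$

*No smaller constant is valid for all such games and cones.*

*Proof.* Assumption 1 holds with $\overline G=g$, $\bar c_2=1$, $\bar\epsilon\in(g,r)$, $\epsilon=r-\bar\epsilon$ and sufficiently small $c_1,c_3,\overline K$. The lower bound is part of Theorem 3.4.

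Write $G=G(\alpha_T)$ and $\mu=\mathbb EG$. The state is a martingale, so Itô's isometry and the Cauchy–Schwarz inequality give

$$J(u_1,0)\le rx^2-\mathbb E[(r-G)X(T)^2]\le\Big(r-\frac1{\mathbb E[(r-G)^{-1}]}\Big)x^2\le\Big(r-\frac{r^2-g^2}{r+\mu}\Big)x^2 .$$

The last step uses $(r-G)^{-1}\le(r+G)/(r^2-g^2)$. This bounds $V_2$ from above, and the symmetric estimate for $J(0,u_2)$ bounds $V_1$ from below. Together they give

$$V_2-V_1\le\Big(2r-\frac{2r(r^2-g^2)}{r^2-\mu^2}\Big)x^2\le\frac{2g^2}{r}x^2 .$$

For sharpness, take $l=1$, $n=3$, $0<\eta<1$ and $G=g\operatorname{sgn}W_1(T)$. Let

$$\Gamma_1=\Gamma_2=\{(y,\pm\eta y):y\ge0\},\qquad D_1(a,b)^\top=(a,b,0)^\top,\qquad D_2(a,b)^\top=(-a,0,b)^\top,$$

and let $R_{22}=-R_{11}=rI$ and $R_{12}=\operatorname{diag}(0,5r/\eta^2)$. Put $\gamma=1+\eta^2$. For $\Lambda=(\lambda,0,0)^\top$ with $\lambda\ge0$, and $v_k=(y_k,\pm\eta y_k)$, we have

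$$\mathcal H_+=-\gamma(r-P)y_1^2+\gamma(r+P)y_2^2+2(\pm5r-P)y_1y_2+2\lambda(y_1-y_2).$$

The player who replies controls the sign.

In the max-min problem, the choice $y_1=0$ secures $-\lambda^2/(\gamma(r+P))$. The reply $y_2=\lambda/(\gamma(r+P))$ with the minus sign prevents any improvement, because $5r+P\ge\gamma(r+P)$. The min-max problem is symmetric. Hence

$$\underline H_+=-\frac{\lambda^2}{\gamma(r+P)},\qquad \overline H_+=\frac{\lambda^2}{\gamma(r-P)} .$$

With $\vartheta=2/\gamma-1$, define

$$\overline P(t)=r-\big(\mathbb E_t(r-G)^{-\vartheta}\big)^{-1/\vartheta},\qquad \underline P(t)=-r+\big(\mathbb E_t(r+G)^{-\vartheta}\big)^{-1/\vartheta}.$$

Both processes take values in $[-g,g]$ and are increasing functions of $W_1(t)$. Their diffusion coefficients therefore have the form $(\lambda,0,0)^\top$ with $\lambda\ge0$. Itô's formula shows that they solve the two SREs for $s=+1$. Consequently,

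$$V_2(1,1)=-V_1(1,1)=r-\Big(\frac{(r-g)^{-\vartheta}+(r+g)^{-\vartheta}}2\Big)^{-1/\vartheta}\longrightarrow\frac{g^2}r\qquad\text{as }\eta\to0 .$$

This proves sharpness. ∎

The gap in Theorem 4.9 is a non-Markovian effect. If every $G(i)$ is deterministic, both SREs reduce to the same linear ODE, and the gap is zero.

## 5 Application to portfolio selection problems

We consider a version of the portfolio game of [20] in which Player $k$ trades $m_k\ge2$ stocks. Let $r_0$ be the interest rate. Let $\mu_k$ be the vector of excess returns of Player $k$'s stocks, and $\sigma_k$ their $m_k\times n$ volatility matrix. These coefficients are bounded and may be random and regime dependent. We assume that $\sigma_k\sigma_k^\top$ is a positive, possibly random, multiple of a fixed positive definite matrix $Q_k$.

If $\pi_k\in\Gamma_k$ is the vector of amounts invested, the difference of the two wealths satisfies

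$$dX=[r_0X+\mu_1^\top\pi_1-\mu_2^\top\pi_2]\,dt+[\sigma_1^\top\pi_1-\sigma_2^\top\pi_2]^\top dW .$$

Each player is charged for the variance of their own position:

$$J=\mathbb E\Big[\int_0^T\big(-R_1\pi_1^\top Q_1\pi_1+R_2\pi_2^\top Q_2\pi_2\big)dt-\frac14X(T)^2\Big].$$

The scalar weights $R_k$ are bounded and large enough for Assumption 1. We say that the market has *at most $d$ common factors* if $\operatorname{rank}(\sigma_1\sigma_2^\top)\le d$. Such games belong to $\mathcal G_d$. Conversely, the counterexamples of Theorem 4.7 with $g=-1/4$ are games of this form.

### 5.1 Correlation constraints

Given a benchmark portfolio $\pi_k^0\ne0$ and $\varrho_k\in(0,1)$, cap the instantaneous correlation with the benchmark at $\varrho_k$:

$$\Gamma_k=\big\{\pi:\ \pi^\top Q_k\pi_k^0\le\varrho_k\,|Q_k^{1/2}\pi|\,|Q_k^{1/2}\pi_k^0|\big\}.$$

**Theorem 5.1.** *If both players face such a cap, all the portfolio games above with at most $d$ common factors have a value if and only if $d\le\min\{m_1,m_2\}-2$.*

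*Proof.* The cone $Q_k^{1/2}\Gamma_k$ is the complement of an open circular cone $O$ with an acute half-angle. By the spherical triangle inequality, a point of $O$ off the axis has a unique nearest point in the complement. For a point of $O$ on the axis, the nearest points form an $(m_k-2)$-dimensional sphere. Thus $\nu(\Gamma_k;Q_k)=m_k-1$. Since $m_0=\min\{m_1,m_2\}$, Theorem 4.7 gives the result. ∎

**Remark 5.2.** The index is still $m_k-1$ if one removes any nonempty family of pairwise disjoint open circular cones with acute half-angles. Indeed, the boundary of each removed cone remains in the constraint set, so the nearest points are unchanged. The positive result therefore covers even fractal constraints, such as the cone over an Apollonian gasket in $\mathbb R^3$ with one common factor.

### 5.2 Cardinality constraints

**Theorem 5.3.** *Suppose Player 1 may hold at most $j$ stocks at a time, where $1\le j<m_1$, with or without a no-shorting constraint. Let $\Gamma_2\ne\{0\}$ be any closed cone. For every $Q_1,Q_2$, there is a market with constant coefficients and one common factor in which the game has no value.*

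*Proof.* The cone $\Gamma_1$ is nonconvex and is a finite union of closed convex cones. In any metric $Q_1$, its sets of nearest points are therefore finite. Lemma 4.4(c) forces $\nu(\Gamma_1;Q_1)=1$. Apply Theorem 4.7 with $d=1$. ∎

## 6 Conclusion

For nontrivial cones and general coefficients, the convexity assumption in the constrained game of Zhang and Xu is necessary. When there is no cross weight and each player's weight and covariance are proportional to a fixed matrix, it can be replaced by a sharp inequality between the number of common factors and the codimensions of the medial axes. Without convexity, each player's value is still given by uniquely solvable indefinite SREs.

Two questions remain open here. (1) Which closed cones have index at least $2$? (2) What is the best constant in Theorem 4.9 when $R_{12}=0$? Our extremal examples use a large cross weight.
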